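# Category-Adaptive Measurement: How Many Predictors Are Needed to Generate a Heterogeneous Categorical Response?

Claude

*Autonomous unpublished manuscript*

**Abstract** Category-adaptive screening assumes that each of the $R$ category probabilities of a response depends on at most $s$ predictors. The number of predictors relevant to the whole response can still grow in proportion to $R$. We ask how many predictors must be measured on a new subject, one at a time, to draw the response exactly from its conditional distribution when the category probabilities are known. The answer is governed by the largest overlap $t$ between distinct active sets. We construct a procedure whose expected number of measurements is at most $s(3e)^t(es/t)^{t/2}$, whatever the number of categories, the dimension and the law of the predictors. A lower bound for all exact procedures shows that the exponent $t/2$ is sharp: on the logarithmic scale, the worst-case cost is $(t/2)\log(s/t)+O(t+\log s)$. For independent predictors and unrestricted overlap, a second procedure needs $O(s^dR^{1/d})$ measurements on average for every fixed $d$. In that setting the worst-case cost is subexponential in $s$ if and only if $\log R=o(s^2)$.

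**Keywords:** Categorical response; Diverging number of categories; Exact simulation; Heterogeneity; Sequential measurement

## 1 Introduction

Predictors are often cheap to record in a discovery study and expensive to obtain for later subjects. One purpose of feature screening is to shorten the list that must be collected. Fan and Lv (2008) introduced sure independence screening, and Mai and Zou (2013) and Cui et al. (2015) developed model-free versions for categorical responses. These methods target a single set of important predictors.

Xie et al. (2019) assigned a separate active set to each category. They assumed sparsity only within categories and allowed the number of categories to diverge. Successful screening then yields many short lists whose union may be long. It is natural to ask whether this kind of sparsity saves any measurements on a new subject, whose category is unknown. We study the question for the task of generating the response from its conditional distribution. This is what imputation and simulation require, and it gives unbiased estimates of all conditional means of the response.

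Sequential acquisition of predictors has been studied for classification; see Greiner et al. (2002). Robins and Gill (1997) showed that a missingness mechanism whose pattern probabilities depend only on the recorded variables need not arise from sequential recording. The closest results concern decision trees. If the response is a deterministic function of the predictors, the argument of Blum and Impagliazzo (1987) finds it with at most $s^2$ measurements. Jain et al. (2014) obtained a quadratic bound for mixtures of such models with binary predictors. Kothari et al. (2015) showed that a superlinear number can be necessary, and Ambainis et al. (2016) that the exponent two is essentially optimal.

A general random response need not be such a mixture. With binary predictors it corresponds to a fractional partition in the sense of Jain and Klauck (2010), and rejection sampling generates it with at most $s2^s$ measurements on average. That argument fails for continuous predictors, because the maxima of the category probabilities can sum to $R$.

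The aim of this paper is to determine how the cost depends on the overlap of the active sets and on the number of categories. We show that it is bounded in terms of $s$ alone, and that it behaves like the square root of the number of subsets of size at most $t$ in an active set. For independent predictors, it is also smaller than any power of $R$ whenever $s$ is. Both procedures rest on one observation. The category probabilities sum to one, so every effect that raises one of them must lower others, and a random walk can follow these transfers while measuring only the predictors it meets.

Section 2 presents the procedures and the main results. Section 3 gives an example, Section 4 two applications, and Section 5 the remaining questions. Proofs are in the Appendix.

## 2 Main results and methodologies

### 2.1 Exact generation with arbitrary predictors

Let $Y$ take values in $\{y_1,\ldots,y_R\}$ and let $X=(X_1,\ldots,X_p)^\top$. Write $\eta_r(x)=\Pr(Y=y_r\mid X=x)$ and $p_r=\Pr(Y=y_r)$. As in Xie et al. (2019), the active set $\mathcal A_r$ contains the indices of the predictors on which $\eta_r$ depends. We use the following conditions.

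(A1). The functions $\eta_r$ are known, measurable and nonnegative, and $\sum_r\eta_r(x)=1$ for all $x\in\mathbb R^p$. Each $\eta_r$ is a function of $x_{\mathcal A_r}$, and $|\mathcal A_r|\le s$.

(A2). If $\mathcal A_r\ne\mathcal A_{r'}$, then $|\mathcal A_r\cap\mathcal A_{r'}|\le t$.

Condition (A1) imposes no regression form. Condition (A2) quantifies heterogeneity, and it is no restriction when $t=s-1$.

A *procedure* measures predictors one at a time. Each choice may depend on the values already seen and on independent randomization. After $N$ measurements it reports $\hat Y$. It is *exact* if $\Pr(\hat Y=y_r\mid X)=\eta_r(X)$ almost surely for all $r$. Its cost is $E(N)$; computation is not charged.

Fix a reference point $z\in\mathbb R^p$. For $U\subseteq\{1,\ldots,p\}$, let $x^U$ agree with $x$ on $U$ and with $z$ elsewhere. The anchored decomposition (Kuo et al. 2010) has terms

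$$\Delta_{r,T}=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\eta_r(x^U).\tag{2.1}$$

The term $\Delta_{r,T}$ vanishes unless $T\subseteq\mathcal A_r$. By Möbius inversion and (A1),

$$\eta_r(x^U)=\sum_{T\subseteq U}\Delta_{r,T},\qquad \sum_r\Delta_{r,T}=0\quad(T\neq\emptyset).\tag{2.2}$$

More generally, consider a matrix $D=(D_{r,B})$ with rows indexed by categories and columns by sets, such that

$$D_{r,\emptyset}\ge0,\qquad\sum_rD_{r,\emptyset}=1,\qquad\sum_rD_{r,B}=0\ \ (B\ne\emptyset),\qquad\sum_BD_{r,B}=\eta_r(x).\tag{2.3}$$

Let $D^+$ and $D^-$ denote positive and negative parts. Put $a_r=\sum_BD^+_{r,B}$ and $c_B=\sum_rD^+_{r,B}$. The *transfer walk* starts at column $\emptyset$ and alternates two steps.

1. From column $B$, move to row $r$ with probability $D^+_{r,B}/c_B$.
2. At row $r$, stop and report $y_r$ with probability $\eta_r(x)/a_r$, or move to column $B$ with probability $D^-_{r,B}/a_r$.

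The walk is a weighted analogue of the involution principle of Garsia and Milne (1981).

Our first procedure merges categories that have the same active set and runs the walk with $D=\Delta$. On reaching row $r$, it measures $x_{\mathcal A_r}$. This determines the whole row, and also every column to which the walk can move next. On stopping at a merged category, it draws one member with the appropriate conditional probabilities, which needs no further measurement.

**THEOREM 1** *Suppose Condition (A1) holds.*

(i) (Exactness) *For every $x$, the first procedure stops almost surely and reports $y_r$ with probability $\eta_r(x)$.*

(ii) (Bound in terms of sparsity) *For every $x$, $E(N\mid X=x)\le s3^s$.*

(iii) (Bound in terms of overlap) *If Condition (A2) also holds, then for every $x$,*

$$E(N\mid X=x)\le s(3e)^t\Big\{\sum_{m=0}^t\binom sm\Big\}^{1/2}.$$

Neither bound involves $R$, $p$ or the distribution of $X$.

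*Remark 1.* Suppose $X$ has a positive Lebesgue density and the identity in (A1) holds only almost everywhere. If $z$ is drawn from a density, then almost surely the identity holds at all the points $x^U$. Theorem 1 then holds for almost every $x$.

### 2.2 Exact generation with a moderate number of categories

When the active sets overlap heavily, the bounds of Theorem 1 are exponential in $s$. They can be improved if $R$ is not too large and the following condition holds.

(A3). There are a product probability measure $\nu$ on $\mathbb R^p$ and a number $\Lambda\ge1$ such that, for each $r$, the law of $X_{\mathcal A_r}$ has a density bounded by $\Lambda$ with respect to the corresponding marginal of $\nu$.

Independent predictors satisfy (A3) with $\Lambda=1$.

The second procedure pools the columns of $\Delta$, using the fingerprint method of Kleitman and Winston (1982); see also Balogh et al. (2015) and Saxton and Thomason (2015). Fix an integer $d\ge1$ and put $K=R^{1/d}$. Let $R(B)$ be the number of categories whose active set contains $B$. When $R(B)\ge1$, define

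$$H(B)=\{j:R(B\cup\{j\})\ge R(B)/K\}.$$

These are the predictors that occur frequently among the active sets containing $B$. Note that $B\subseteq H(B)$.

Given $T$ with $R(T)\ge1$, start from $B_0=\emptyset$. While $T\not\subseteq H(B_{l-1})$, let $j_l$ be the smallest element of $T\setminus H(B_{l-1})$ and set $B_l=B_{l-1}\cup\{j_l\}$. Call the final set $\beta(T)$, and define

$$D_{r,B}=\sum_{T:\,\beta(T)=B}\Delta_{r,T}.\tag{2.4}$$

The procedure draws $z$ from $\nu$ and runs the transfer walk with this matrix. It measures $x_{H(B)}$ at column $B$ and $x_{\mathcal A_r}$ at row $r$.

**THEOREM 2** *Suppose Conditions (A1) and (A3) hold. For every integer $d\ge1$, the second procedure is exact and*

$$E(N)\le\Lambda s\,(1+R^{1/d})\sum_{m=0}^{d-1}2^m\binom sm .$$

*Remark 2.* For fixed $d$ the bound is $O(\Lambda s^dR^{1/d})$. Condition (C3) of Xie et al. (2019) takes $R=O(n^\xi)$, where $n$ is the sample size. If in addition $s$ and $\Lambda$ are $n^{o(1)}$, then $n^{o(1)}$ measurements suffice on average, although the union of the active sets may have size of order $n^\xi$.

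### 2.3 Lower bounds and the order of the cost

**THEOREM 3** *Let $k\ge1$, $b\in\{2k+1,4k+1\}$ and $s\ge b$. There is a model satisfying (A1), with independent standard normal predictors, that has the following properties.*

(i) (Structure) *All active sets have size $s$, Condition (A2) holds with $t=b-1$, and $1/(2R)\le p_r\le2/R$ for all $r$. If $b=4k+1$, then $\log_2R=24s(2k+1/2)$.*

(ii) (Cost) *Every exact procedure satisfies*

$$E(N)\ge\frac{1}{13\cdot2^b}\binom sk-b.$$

The categories in these models are balanced in the sense of Condition (C1) of Xie et al. (2019). The construction uses a random system of constraints that is dense enough for low-degree terms to cancel. Such cancellation is familiar from the refutation of random constraint systems (Allen et al. 2015). Ambainis and Belovs (2023) used dense constraint systems to separate query complexity from polynomial degree. Here the cancellation must be exact, with nearly equal weights and controlled overlaps.

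For each model, take the infimum of $E(N)$ over exact procedures. Let $M(s,t)$ be the supremum of this quantity over all models satisfying (A1) and (A2). Let $M_0(s,R)$ be its supremum over all models that satisfy (A1) and have independent predictors and at most $R$ categories.

**THEOREM 4**

(i) (Role of the overlap) *Uniformly over $1\le t<s$,*

$$\log\{1+M(s,t)\}=\frac t2\log\frac st+O(t+\log s).$$

*For fixed $t\ge2$, there are positive constants $c_t$ and $C_t$ such that, for large $s$,*

$$c_ts^{\lfloor t/2\rfloor}\le M(s,t)\le C_ts^{t/2+1}.$$

*With unrestricted overlap, $\log M(s,s-1)\asymp s$ as $s\to\infty$.*

(ii) (Role of the number of categories) *There is an absolute constant $c>0$ such that*

$$\log M_0(s,R)\ge c\min\{s,\sqrt{\log R}\}$$

*whenever the minimum is sufficiently large. If $2\le R\le e^{s^2}$, then*

$$\log M_0(s,R)\le\log(2s)+3\Big\{\log R\cdot\log\frac{es^2}{\log R}\Big\}^{1/2}.$$

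*In particular, as $s\to\infty$ with $R=R_s\geq 2$, $\log M_0(s,R)=o(s)$ if and only if $\log R=o(s^2)$.*

By part (i), $\log M(s,t)\sim(t/2)\log(s/t)$ when both $t$ and $s/t$ diverge. By part (ii), if $R\to\infty$ and $\sqrt{\log R}\le s\le(\log R)^A$ for a fixed $A$, then

$$M_0(s,R)=\exp\{(\log R)^{1/2+o(1)}\}.$$

In this range the cost is larger than every power of $s$ and smaller than every positive power of $R$.

## 3 Example

Let $p=R\ge3$ and let $X$ have any positive density. Put $u_j=\Phi(x_j)$, where $\Phi$ is the standard normal distribution function, and set

$$\eta_r(x)=(1+u_r-u_{r+1})/R,$$

with indices taken modulo $R$. Here $\mathcal A_r=\{r,r+1\}$, $s=2$ and $t=1$. Every predictor is active, so an exact procedure that fixes its panel in advance must measure all $R$ of them.

Take $z=0$. Then $\Delta_{r,\emptyset}=1/R$, and the only other entries that can be nonzero are

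$$\Delta_{j,\{j\}}=-\Delta_{j-1,\{j\}}=(u_j-1/2)/R.$$

The walk starts at a uniformly chosen category and moves along the cycle. By Lemma 1 in the Appendix, its expected number of row visits is at most $1+R^{-1}\sum_j|u_j-1/2|\le3/2$. It therefore needs at most three measurements on average, for every $R$ and every $x$.

## 4 Applications

### 4.1 Imputation and groups of categories

For an exact procedure, $(X,\hat Y)$ has the same law as $(X,Y)$, although most of $X$ may never be measured. Thus $\hat Y$ is a valid imputation in any analysis involving the predictors.

Remark 4 of Xie et al. (2019) considers a group $\mathcal G$ of categories. Its probability $\sum_{r\in\mathcal G}\eta_r(x)$ need not be sparse. Nevertheless, the proportion of independent runs that end in $\mathcal G$ is unbiased for it. By Hoeffding's inequality, $\lceil\log(2/\delta)/(2\epsilon^2)\rceil$ runs give error at most $\epsilon$ with probability at least $1-\delta$. Under (A1) and (A2), Theorem 1 bounds the cost of each run regardless of the size of $\mathcal G$.

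### 4.2 Classification

Approximate classification can be much cheaper than exact generation. Under (A1), a variation of the argument of Blum and Impagliazzo (1987) comes within $\epsilon$ of the Bayes risk with at most $s(s+1)/(2\epsilon)$ measurements.

Call a category *open* if some of its active predictors are unmeasured and its probability exceeds $\epsilon$ for some values of them. Choose a maximal family of open categories whose unmeasured sets are disjoint. It has fewer than $1/\epsilon$ members, since their favorable values can be combined in one point. Measure all these sets and repeat.

In each round, every open category loses an unmeasured predictor. Hence after $s$ rounds and at most $\epsilon^{-1}\sum_{l=1}^sl$ measurements, every category with $\eta_r(x)>\epsilon$ is fully measured. Report the most probable fully measured category, or any category if there is none. The conditional excess risk is at most $\epsilon$.

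## 5 Conclusion

Category-specific sparsity limits the number of predictors needed to generate a response, even when the response depends on arbitrarily many of them. We have determined the leading term of the logarithmic cost in terms of the overlap. For independent predictors, we have also found the number of categories at which the cost becomes exponential in $s$.

Several questions remain. For fixed $t\ge2$, our bounds on the exponent of $s$ differ by $1$ when $t$ is even and by $3/2$ when it is odd. The bounds in Theorem 4(ii) differ by a factor $\{\log(es^2/\log R)\}^{1/2}$ and an additive term $\log(2s)$. We do not know whether an analogue of Theorem 2 holds without (A3). The lower bounds concern exact generation, and allowing a fixed total variation error may reduce the cost. Finally, we have treated the category probabilities as known. The procedures apply to an estimated model only if the estimates themselves satisfy (A1).

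## Appendix

**LEMMA 1** *Under (2.3), the transfer walk stops almost surely and reports $y_r$ with probability $\eta_r(x)$. Its expected number of row visits is at most $\sum_{r,B}D^+_{r,B}$.*

*Proof of Lemma 1.* By (2.3), $a_r=\eta_r(x)+\sum_BD^-_{r,B}$, and $c_B=\sum_rD^-_{r,B}$ for $B\neq\emptyset$. Thus the transition probabilities are well defined at every reachable state, and column $\emptyset$ is never revisited.

Let $e_r^{(n)}$ be the expected number of visits to row $r$ among the first $n$ row visits. With $0/0=0$,

$$e_r^{(n+1)}=D_{r,\emptyset}+\sum_{B\neq\emptyset}\frac{D^+_{r,B}}{c_B}\sum_{r'}e^{(n)}_{r'}\frac{D^-_{r',B}}{a_{r'}}.$$

Since $e_r^{(0)}=0$, induction gives $e_r^{(n)}\le a_r$ for all $n$ and $r$. This proves the bound on the number of visits, and hence that the walk stops.

The probability of reporting $y_r$ is $\lim_ne_r^{(n)}\eta_r(x)/a_r\le\eta_r(x)$. Both sides sum to one over $r$, so equality holds for every $r$. $\square$

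*Proof of Theorem 1.* After merging, the sets $\mathcal A_r$ are distinct and each $\eta_r$ is still a function of $x_{\mathcal A_r}$. By (2.2), $\Delta$ satisfies (2.3), so Lemma 1 gives part (i). Each row visit costs at most $s$ measurements. It remains to bound $\sum_{r,T}|\Delta_{r,T}|$.

Let $U_\pi$ contain each index independently with probability $\pi$. By (2.1),

$$\sum_T|\Delta_{r,T}|\le\sum_{U\subseteq\mathcal A_r}2^{|\mathcal A_r|-|U|}\eta_r(x^U)=3^{|\mathcal A_r|}E\{\eta_r(x^{U_{1/3}})\}.$$

The expectations sum to one over $r$, which proves part (ii).

Now assume (A2). A set $T$ with $|T|>t$ lies in at most one active set. Its column has at most one nonzero entry and sums to zero, so it vanishes. Therefore

$$f_r(u)=\sum_{T\subseteq\mathcal A_r}\Delta_{r,T}\prod_{j\in T}u_j,\qquad u\in\{0,1\}^{\mathcal A_r},$$

has degree at most $t$. By (2.2), $f_r(u)=\eta_r(x^U)\ge0$ when $u$ is the indicator of $U$.

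Write $f_r(u)=\sum_{|S|\le t}\hat f_r(S)\prod_{j\in S}(2u_j-1)$. The coefficients of the product indexed by $S$ have absolute sum $3^{|S|}$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\sum_T|\Delta_{r,T}|\le3^t\sum_S|\hat f_r(S)|\le3^t\Big\{\sum_{m=0}^t\binom sm\Big\}^{1/2}\|f_r\|_2,$$

where norms refer to the uniform distribution on the cube.

Every real function of degree at most $t$ on the cube satisfies $\|f\|_2\le e^t\|f\|_1$ (O'Donnell 2014, Theorem 9.22). Moreover,

$$\sum_r\|f_r\|_1=E\Big\{\sum_r\eta_r(x^{U_{1/2}})\Big\}=1.$$

Summing over $r$ proves part (iii). $\square$

**LEMMA 2** *Let $B$ be a value of $\beta$. Then $|B|\le d-1$ and $|H(B)|\le sK$. There is a set $C(B)$ with $B\subseteq C(B)\subseteq H(B)$ such that the entries in (2.4) satisfy*

$$D_{r,B}=\sum_{U\subseteq B}(-1)^{|U|}\eta_r\big(x^{C(B)\setminus U}\big).\tag{A.1}$$

*Proof of Lemma 2.* We have $|H(B)|R(B)/K\le\sum_jR(B\cup\{j\})\le sR(B)$, which bounds $|H(B)|$.

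Each step in the construction of $B$ divides $R(\cdot)$ by more than $K$. If there are $m\ge1$ steps, then $1\le R(B)<R/K^m$. Hence $m<d$.

Suppose $\beta(T)=B$, with selected elements $j_1,\ldots,j_m$. Running the construction on $B$ in place of $T$ selects the same elements in the same order. Thus $B$ determines this sequence. Define

$$C(B)=H(B)\cap\bigcap_{l=1}^m\big[H(B_{l-1})\cup\{j:j\ge j_l\}\big].$$

A set $T'$ with $R(T')\ge1$ produces this sequence if and only if three conditions hold: it contains $B$, each $T'\setminus H(B_{l-1})$ has no element below $j_l$, and $T'\subseteq H(B)$. Together these say $B\subseteq T'\subseteq C(B)$.

Since $\Delta_{r,T'}=0$ when $R(T')=0$, we obtain

$$D_{r,B}=\sum_{B\subseteq T'\subseteq C(B)}\Delta_{r,T'}.$$

Equation (A.1) follows from (2.2) by inclusion and exclusion. $\square$

*Proof of Theorem 2.* Pooling columns preserves the row sums. A column $B\ne\emptyset$ pools only nonempty sets, so it sums to zero. Also $D_{r,\emptyset}=\eta_r(x^{H(\emptyset)})$. Hence (2.3) holds.

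By (A.1), column $B$ is determined by $x_{H(B)}$ and row $r$ by $x_{\mathcal A_r}$. The procedure can therefore be carried out, and it is exact by Lemma 1.

Draw the reference point from $\nu$ independently of $X$. For each fixed $U$, Condition (A3) shows that the restriction of $X^U$ to $\mathcal A_r$ has density at most $\Lambda$ with respect to the marginal of $\nu$. Thus (A.1) gives

$$E(D^+_{r,B})\le\Lambda2^{|B|}\int\eta_r\,d\nu.$$

The entry vanishes unless $B\subseteq\mathcal A_r$, and $|B|\le d-1$. Since $\sum_r\int\eta_r\,d\nu=1$, the expected number of row visits is at most $\Lambda\sum_{m<d}2^m\binom sm$. Each row visit, together with the preceding column visit, costs at most $s(1+K)$ measurements. $\square$

Some notation is needed for Theorem 3. Set

$$q=\begin{cases}2^{24sb},&b=2k+1,\\2^{24s},&b=4k+1,\end{cases}\qquad R=q^{2k+1/2}.$$

Index the $p=sq$ predictors by pairs $(i,a)\in\{1,\ldots,s\}\times\mathbb F_q$. Let $\mathcal V\subseteq\mathbb F_q^s$ consist of the evaluations, at $s$ fixed distinct points, of all polynomials of degree less than $b$. Distinct members of $\mathcal V$ agree in at most $b-1$ coordinates. Any $b$ coordinates of a uniformly chosen member are independent and uniform.

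For $v_r\in\mathcal V$, put $A_r=\{(i,v_{ri}):1\le i\le s\}$. For $\sigma\in\{-1,1\}^s$, write $\sigma^T=\prod_{i\in T}\sigma_i$.

**LEMMA 3** *There are $v_r\in\mathcal V$, $\sigma_r\in\{-1,1\}^s$ and $w_r\in[1,2]$, $r=1,\ldots,R$, with the following properties.*

(a) *For every $T\subseteq\{1,\ldots,s\}$ with $1\le|T|\le2k$ and every $F\in\mathbb F_q^T$,*

$$\sum_rw_r\sigma_r^T\,I(v_r|_T=F)=0.$$

(b) *For every set $S$ of predictors with $1\le|S|\le2^s$, fewer than $12|S|$ indices $r$ satisfy $|A_r\cap S|\ge b$.*

*Proof of Lemma 3.* Draw all $v_r$ and $\sigma_r$ independently and uniformly.

We first consider (b). Fix $S$ of size $Q\le2^s$. Then $\Pr(|A_r\cap S|\ge b)\le Q^bq^{-b}$. For both choices of $b$,

$$\mu:=RQ^bq^{-b}\le2^{sb}q^{2k+1/2-b}\le q^{-1/4}.$$

The probability that at least $12Q$ indices have this property is at most $\mu^{12Q}\le q^{-3Q}$. There are at most $(sq)^Q\le q^{2Q}$ sets of size $Q$. Hence (b) fails with probability at most $\sum_{Q\ge1}q^{-Q}<1/4$.

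We next consider (a). Let $\mathcal I$ be the set of pairs $(T,F)$ in (a), and define $\zeta_r\in\mathbb R^{\mathcal I}$ by $\zeta_r(T,F)=\sigma_r^TI(v_r|_T=F)$. For $\theta\in\mathbb R^{\mathcal I}$, put

$$\|\theta\|=\sum_{(T,F)\in\mathcal I}q^{-|T|}|\theta_{T,F}|.$$

Let $\phi(u)=\max(u,2u)=3u/2+|u|/2$. The compact convex set $\{\sum_rw_r\zeta_r:w\in[1,2]^R\}$ has support function $\sum_r\phi(\langle\theta,\zeta_r\rangle)$. It contains the origin if this function is nonnegative whenever $\|\theta\|=1$.

Given $v_r$, the variable $\langle\theta,\zeta_r\rangle=\sum_T\theta_{T,v_r|_T}\sigma_r^T$ has mean zero. Its mean absolute value is at least the absolute value of each coefficient. There are fewer than $2^s$ sets $T$, so for $\|\theta\|=1$,

$$E\phi(\langle\theta,\zeta_r\rangle)\ge\frac12\max_Tq^{-|T|}\sum_F|\theta_{T,F}|\ge2^{-s-1}.\tag{A.2}$$

Define the nonnegative variable

$$\Gamma=\sup_{\|\theta\|\le1}\Big\{E\phi(\langle\theta,\zeta_1\rangle)-\frac1R\sum_r\phi(\langle\theta,\zeta_r\rangle)\Big\}.$$

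Let $\varepsilon_r$ be independent random signs. We use two standard inequalities (Boucheron et al. 2013, Chapter 11). Symmetrization bounds the expected supremum of a centered empirical process by twice that of its Rademacher version. The contraction principle removes a Lipschitz function vanishing at zero at the price of its Lipschitz constant. Since $\phi$ is 2-Lipschitz,

$$E(\Gamma)\le4E\max_{(T,F)\in\mathcal I}|V_{T,F}|,\qquad V_{T,F}=\frac{q^{|T|}}R\sum_r\varepsilon_r\zeta_r(T,F).$$

The summands $\varepsilon_r\zeta_r(T,F)$ are independent, symmetric and $\{0,\pm1\}$-valued. Each is nonzero with probability $\gamma=q^{-|T|}$, and $R\gamma\ge q^{1/2}$. Take $\lambda=q^{1/4}$. Using $\cosh u-1\le u^2$ for $|u|\le1$, we get

$$E\exp(\pm\lambda V_{T,F})\le\exp\{\lambda^2/(R\gamma)\}\le e.$$

Since $|\mathcal I|\le(2q)^s$, $q\ge2^{24s}$ and $s\ge3$,

$$E(\Gamma)\le4q^{-1/4}\log(2e|\mathcal I|)\le8sq^{-1/4}\log q\le2^{-s-3}.$$

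By Markov's inequality, $\Gamma\le2^{-s-1}$ with probability at least $3/4$. On this event (A.2) makes the support function nonnegative, so weights satisfying (a) exist. Both properties therefore hold with positive probability. $\square$

*Proof of Theorem 3.* Put $L=\binom sk$ and

$$g(u)=\frac1L\Big(\sum_{|S|=k}u^S\Big)^2,\qquad u\in\{-1,1\}^s.$$

This function is nonnegative, has degree at most $2k$ and has mean one under the uniform distribution. Also $g(1,\ldots,1)=L$. It depends on every coordinate, because the coefficient of each $u_iu_j$, $i\neq j$, is positive.

Take the objects of Lemma 3 and put $p_r=w_r/\sum_{r'}w_{r'}$. Let $\xi_{i,a}$ be the sign of $x_{(i,a)}$, with the sign of zero equal to one. Define

$$\eta_r(x)=p_r\,g(\sigma_{r1}\xi_{1,v_{r1}},\ldots,\sigma_{rs}\xi_{s,v_{rs}}).$$

Expand $g$ in monomials and sum over $r$. By Lemma 3(a), all nonconstant terms cancel, so $\sum_r\eta_r(x)=1$ for every $x$. The active sets are the $A_r$, and $E\{\eta_r(X)\}=p_r$. Part (i) follows.

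Consider any exact procedure. After it reports $y_r$, let it make further measurements if necessary, until at least $b$ predictors in $A_r$ have been measured. The total number $N'$ satisfies $N'\le N+b$.

Let $G_r$ be the event that $\sigma_{ri}\xi_{i,v_{ri}}=1$ for all $i$. It has probability $2^{-s}$, and on it $\eta_r(X)=p_rL$. Exactness gives

$$\sum_r\Pr(\hat Y=y_r,\,G_r)=2^{-s}L.\tag{A.3}$$

Let $O_r$ be the event that at least $b$ predictors in $A_r$ are measured among the first $2^s$ measurements. When the $b$th of them is measured, the other $s-b$ are still unmeasured. Given the history, their signs are independent and uniform. Therefore

$$\Pr(O_r\cap G_r)\le2^{b-s}\Pr(O_r).$$

By Lemma 3(b), at most $12N'$ of the events $O_r$ occur, so $\sum_r\Pr(O_r)\le12E(N')$.

If $\hat Y=y_r$ and $N'\le2^s$, then $O_r$ occurs. The events $\{\hat Y=y_r\}$ are disjoint. Hence (A.3) and Markov's inequality yield

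$$2^{-s}L\le\sum_r\Pr(O_r\cap G_r)+\Pr(N'>2^s)\le2^{-s}(12\cdot2^b+1)E(N').$$

Thus $E(N)+b\ge L/(13\cdot2^b)$, which proves part (ii). $\square$

*Proof of Theorem 4.* The upper bounds in part (i) follow from Theorem 1 and the inequality $\sum_{m\le t}\binom sm\le(es/t)^t$.

For $t\ge2$, apply Theorem 3 with $k=\lfloor t/2\rfloor$ and $b=2k+1\le s$. Since $\binom sk\ge(s/k)^k$,

$$M(s,t)+2k+1\ge\frac1{26}\Big(\frac s{4k}\Big)^k.\tag{A.4}$$

Moreover, $k\log(s/k)\ge(t/2)\log(s/t)-(\log s)/2$. This gives the first two lower bounds; for $t=1$ the first is trivial. Taking $k=\lfloor s/8\rfloor$ in (A.4), and using monotonicity in $t$, gives $M(s,s-1)\ge2^k/26-2k-1$. Part (i) follows.

For the lower bound in part (ii), put

$$s'=\min\{s,\lfloor(\log_2R)^{1/2}/2\rfloor\},\qquad k=\lfloor s'/32\rfloor.$$

Apply Theorem 3 with sparsity $s'$ and $b=4k+1$. The base-two logarithm of the number of categories is at most $60s'k\le2s'^2\le\log_2R$. The cost is at least $2^k/26-4k-1$, as required.

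For the upper bound, put

$$\ell=\log(es^2/\log R)\ge1,\qquad u=(\log R/\ell)^{1/2}\le s,\qquad d=\lceil u\rceil.$$

Then $R^{1/d}\le e^{u\ell}$. Also $\log(s/u)=(\ell-1+\log\ell)/2\le\ell-1$, and therefore

$$\sum_{m<d}2^m\binom sm\le\Big(\frac su\Big)^u\Big(1+\frac{2u}s\Big)^s\le e^{u(\ell+1)}\le e^{2u\ell}.$$

Theorem 2 with $\Lambda=1$ gives $M_0(s,R)\le2se^{3u\ell}$, which is the stated bound.

If $\log R=o(s^2)$, this bound gives $\log M_0(s,R)=o(s)$, because $\delta\log(e/\delta)\to0$ as $\delta\to0$. Otherwise $\log R\ge\delta s^2$ along a subsequence for some $\delta>0$. Along it, the lower bound is a positive multiple of $s$. $\square$
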